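# Sharp rates for the finite Dirichlet approximation: many moments and normal location mixtures

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Dirichlet process; finite-dimensional Dirichlet prior; marginal density; mixture model; moment matrix; Poisson process; total variation.

*MSC 2020:* Primary 60G57; secondary 62E17, 62G99.

*Abstract:* A sum of $N$ atoms with symmetric Dirichlet weights is a standard substitute for the Dirichlet process. This paper bounds the resulting total variation error in the joint law of any finite number of linear functionals and a sample from a mixture model. Matching lower bounds are obtained when the concentration parameter is fixed and the base measure has an absolutely continuous part and a finite third logarithmic moment. The error for the $d$ moments up to a given degree (at least two) is then of exact order $\min(1,d^{3/2}/N)$. For $n$ observations from a univariate normal location mixture or a Poisson mixture, the $\mathcal L_1$ distance between the marginal densities has this order with $d=\log n/\log\log n$. For Laplace and Student location kernels, and for every location kernel in dimension two or more, it has this order with $d=\log n$.

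## 1. INTRODUCTION

The Dirichlet process of Ferguson (1973) is a random probability measure built from infinitely many weights, and in computations it is often replaced by a finite sum. Let $H$ be a probability measure on a Polish space $\mathcal Y$, let $\alpha>0$, and write $\mathcal P_\infty$ for the Dirichlet process with parameter $\alpha H$. The *finite-dimensional Dirichlet prior* is

$$\mathcal P_N=\sum_{k=1}^N p_k\,\delta_{Z_k},\qquad (p_1,\ldots,p_N)\sim\text{Dirichlet}(\alpha/N,\ldots,\alpha/N),$$

where the $Z_k$ are iid $H$ and independent of the weights. Kingman (1975) identified the limit of the ranked weights, and Muliere & Secchi (1995) proved weak convergence to $\mathcal P_\infty$. See Lijoi, Prünster & Rigon (2020) for a Pitman–Yor analogue.

The prior is used mainly in mixture models. Given a jointly measurable density $f(x\mid y)$ with respect to a $\sigma$-finite measure $\lambda$, one observes $\mathbf X=(X_1,\ldots,X_n)$, where

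$$X_i\mid P\overset{\text{iid}}{\sim}f_P=\int f(\cdot\mid y)\,dP(y),\qquad P\sim\mathcal P_N,\qquad 1\le N\le\infty.\tag{1}$$

We write $m_N$ for the marginal density of $\mathbf X$ and $\mathrm E_N$ for expectation under (1). For a random quantity $S$, let $\Delta_N(S)\in[0,1]$ be the total variation distance between its laws under $\mathcal P_N$ and $\mathcal P_\infty$. Thus $\|m_N-m_\infty\|_1=2\Delta_N(\mathbf X)$.

### 1.1. Earlier work on the approximation error.

The basic limit theorem is due to Ishwaran & Zarepour (2002, Theorem 2): for one fixed $H$-integrable function $g$, the variable $\mathcal P_N(g)$ converges in distribution to $\mathcal P_\infty(g)$. Their Theorem 4 complements this by bounding $\|m_N-m_\infty\|_1$ by the distance between the laws of the latent partition of the sample.

Nguyen, Huggins, Masoero, Mackey & Broderick (2024) obtained an explicit bound on $\|m_N-m_\infty\|_1$ of order $(\log^2n+\log n\log N)/N$, valid for every kernel. For specially chosen kernels, they showed that the error is at least of order $1/N$ and that $N$ must grow at least like $\log n$. Catalano & Lavenant (2024) gave a polynomial rate in a Wasserstein distance between the laws of the random measures.

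Two questions are left open by this work. How many functionals can $N$ atoms reproduce simultaneously? And how large is $\|m_N-m_\infty\|_1$ for a kernel used in practice, such as the normal? The questions are related, because a growing sample reveals a growing number of functionals of $P$.

### 1.2. Outline and contributions.

Section 2 writes $\mathcal P_N$ and $\mathcal P_\infty$ as the same function of two point processes. In Section 3 we replace the limit theorem of Ishwaran & Zarepour by a nonasymptotic total variation bound for $d$ functionals and the data jointly (Theorem 1). We then assume that $H$ has an absolutely continuous part and a finite third logarithmic moment, and show that the bound is attained by the moments of $P$. For fixed $\alpha$, the prior $\mathcal P_N$ reproduces the law of the first $d$ moments precisely when $d=o(N^{2/3})$ (Theorem 2).

Under the same assumptions, Section 4 determines $\|m_N-m_\infty\|_1$ up to constant factors for several standard kernels (Theorem 3). For univariate normal location mixtures,

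$$\|m_N-m_\infty\|_1\asymp\min\left\{1,\ \frac1N\left(\frac{\log n}{\log\log n}\right)^{3/2}\right\},\qquad n\ge3,\quad N\ge1.$$

We also show that no bound depending only on the latent partition can reach this rate. The proofs of the theorems are in the Appendix.

## 2. A COMMON SUM REPRESENTATION

It is easier to work with unnormalized measures. Let $G=\gamma P$, where $\gamma$ is a Gamma$(\alpha)$ variable independent of $(P,\mathbf X)$. For $N=\infty$ this is the gamma process, and for finite $N$ its weights are iid Gamma$(\alpha/N)$. The law of $\gamma=G(\mathcal Y)$ does not depend on $N$, so

$$\Delta_N(S,\gamma)=\Delta_N(S)\quad\text{for every function }S\text{ of }(P,\mathbf X).\tag{2}$$

Let $E_k$ be iid exp(1) variables. We use the representation

$$G=\sum_k e^{-T_k}E_k\,\delta_{Z_k},\tag{3}$$

in which the sequences $(T_k)$, $(E_k)$ and $(Z_k)$ are independent. For $N=\infty$, the $T_k$ form a Poisson process of rate $\alpha$ on $(0,\infty)$. This is the construction of Bondesson (1982).

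For finite $N\ge4\alpha$, put $a=\alpha/N$. The product of independent Beta$(a,1-a)$ and exp(1) variables is Gamma$(a)$. Hence (3) holds with $T_1,\ldots,T_N$ iid with density $a\rho(t)$, where

$$\rho(t)=\frac{\sin\pi a}{\pi a}\,(e^t-1)^{-a},\qquad t>0.$$

Since $a\le1/4$, the product formula for the sine gives $e^{-2a^2}\le\sin(\pi a)/(\pi a)\le1$. Therefore

$$e^{-2a^2-at}\le\rho(t)\le(e^t-1)^{-a},\qquad \Pr(T_1>t)\ge e^{-2a^2-at}.\tag{4}$$

We call $T_k$ the *depth* of the $k$th atom. The two priors differ only in the law of the configuration $\xi=\{(T_k,Z_k)\}$. Its mean measure is $\alpha\rho(t)\,dt\,dH(y)$, with $\rho=1$ when $N=\infty$.

## 3. MANY FUNCTIONALS AT ONCE

Write $|\cdot|$ for the Euclidean norm. For $0<\delta\le1$, we say that a measurable map $g:\mathcal Y\to\mathbb R^d$ is *$\delta$-spread* if

$$H\{y:|\theta^\top g(y)|\ge1\}\ge\delta\qquad\text{for every unit vector }\theta.$$

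This is a small-ball condition of the kind used for random matrices by Koltchinskii & Mendelson (2015). The level one is only a normalization, because rescaling $g$ does not change $\Delta_N\{P(g)\}$.

**THEOREM 1.** *Let $g:\mathcal Y\to\mathbb R^d$ be $\delta$-spread, with $g_1$ a nonzero constant and $\int\log(1+|g|)\,dH<\infty$. Let $n\ge0$, take any $b_1,\ldots,b_d\in\mathcal L_1(\lambda)$, and put*

$$\eta(y)=\int\Big|f(x\mid y)-\sum_{j=1}^db_j(x)g_j(y)\Big|\,d\lambda(x),\qquad \ell=d+\log(1+|g|)+\log(1+n\eta).$$

*Then, for every $N\ge1$,*

$$\Delta_N\{\mathbf X,P(g)\}\le CB_N,\qquad B_N=\left\{\int\min\left(\ell,\frac{\ell^3}{N^2}\right)dH\right\}^{1/2},\tag{5}$$

*where $C$ depends only on $\alpha$ and $\delta$.*

The exponent $3/2$ arises as follows. Down to depth $u$, the two configurations are within Hellinger distance of order $u^{3/2}/N$. An atom at $y$ whose depth is much greater than $\ell(y)$ is nearly invisible, because its effect can be imitated by a slight change in the variables $E_k$ of the shallow atoms.

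Theorem 1 contains the limit theorem of Ishwaran & Zarepour (2002). Given finitely many functions, adjoin the constant one and extract a basis $g$ of their span modulo $H$-null sets. Then $g/\delta$ is $\delta$-spread for some $\delta>0$. Otherwise, compactness would give a unit $\theta$ with $\theta^\top g=0$ almost everywhere. By dominated convergence, $B_N\to0$. Convergence therefore holds in total variation, and integrability is relaxed to the logarithmic condition under which $\mathcal P_\infty(|g|)$ is finite (Feigin & Tweedie 1989).

### 3.1. The exact rate for moments.

From now on, $\mathcal Y$ is $\mathbb R^q$ or an interval (in which case $q=1$), and we assume that

$$H\text{ is not singular with respect to Lebesgue measure},\qquad\int\log^3(2+|y|)\,dH(y)<\infty.\tag{6}$$

Normal, uniform, gamma and Cauchy base measures all qualify. Let $\mathbf M_k$ be the vector of all moments of $P$ of total degree at most $k$.

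**THEOREM 2.** *Assume (6). There are positive constants $c$ and $C$, depending only on $\alpha$ and $H$, such that for all $k\ge2$ and $N\ge1$, with $d=\binom{k+q}{q}$,*

$$c\min(1,d^{3/2}/N)\le\Delta_N(\mathbf M_k)\le C\min(1,d^{3/2}/N).$$

*Moreover, $\Delta_N(\mathbf M_k)\to1$ whenever $N/d^{3/2}\to0$.*

By Carathéodory's theorem, $d$ atoms can match any single vector of $d$ moments. With symmetric Dirichlet weights, matching its *law* takes many more.

The lower bound uses the determinant of a moment matrix, a tool applied to mixtures by Lindsay (1989). For a matrix of order $r$, a regularized log-determinant has standard deviation $O(r^{3/2})$ under $\mathcal P_\infty$. When $N\ge r$, passing to $\mathcal P_N$ lowers it by at least a multiple of $r^3/N$ with high probability.

## 4. MARGINAL DENSITIES IN MIXTURE MODELS

A *location kernel* has the form $f(x\mid y)=f_0(x-y)$, where $f_0$ is a fixed Lebesgue density on $\mathbb R^q$ with characteristic function $\hat f_0$. We consider two classes of kernels.

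**(A)** Here $q=1$. Either the kernel is Poisson with mean $y>0$, or it is a location kernel whose $f_0$ extends to an entire function satisfying $\int|f_0(x+it)|\,dx\le\exp\{C(1+|t|^\beta)\}$ for some $C,\beta>0$ and all real $t$. The normal kernel with fixed variance is an example. Put $d_n=\log n/\log\log n$.

**(B)** The kernel is a location kernel. Either $q\ge2$ and $f_0$ is arbitrary, or $q=1$ and $|\hat f_0(t)|\ge ce^{-C|t|}$ for some $c,C>0$ and all $t$. The Laplace, logistic and Student kernels are examples. Put $d_n=\log n$.

**THEOREM 3.** *Assume (6), and let the kernel belong to class (A) or (B). There are positive constants $c$ and $C$, depending only on $\alpha$, $H$ and the kernel, such that for all $n\ge3$ and $N\ge1$,*

$$c\min(1,d_n^{3/2}/N)\le\|m_N-m_\infty\|_1\le C\min(1,d_n^{3/2}/N).$$

*Moreover, $\|m_N-m_\infty\|_1\to2$ whenever $N/d_n^{3/2}\to0$.*

We have not tracked the dependence of the constants on $\alpha$. For other kernels, including normal kernels with a mixed scale, Theorem 1 with $g=1$ and $b_1=0$ gives the upper bound $C(\log n)^{3/2}/N$. We claim no matching lower bound in that generality.

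### 4.1. Comparison with partition bounds.

Take $H$ to be standard normal, and suppose that

$$(\log n/\log\log n)^{3/2}\ll N\ll(\log n)^{3/2}.$$

By Theorem 3, $\|m_N-m_\infty\|_1$ tends to zero for the normal kernel and to two for the Laplace kernel. The laws of the latent partition do not depend on the kernel. Hence any bound depending only on these laws is uninformative in this range, although the normal mixture is accurately approximated. This applies to Theorem 4 of Ishwaran & Zarepour (2002), and the same argument applies to every bound that is uniform over kernels.

The difference is larger for the binomial mixtures considered by Berry & Christensen (1979). With $k\ge2$ trials per observation and $H$ nonsingular on $[0,1]$,

$$\sup_n\|m_N-m_\infty\|_1=2\Delta_N(\mathbf M_k)\asymp\min(1,k^{3/2}/N).$$

Indeed, $f_P$ is an invertible linear function of $\mathbf M_k$, the data depend on $P$ only through $f_P$, and the infinite sample determines $f_P$ almost surely. Here $N$ need not grow with $n$ at all.

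### 4.2. Posterior laws.

Theorem 1 concerns a joint law, so it also controls posteriors. By the triangle inequality, the total variation distance between the two posterior laws of $P(g)$, averaged with respect to $m_\infty$, is at most $2\Delta_N\{\mathbf X,P(g)\}$. Under (6) and for class (A), the proof of Theorem 3 bounds this average by $Cd_n^{3/2}/N$ for the first $\lceil d_n\rceil$ moments jointly.

## APPENDIX: PROOFS

The positive constants $c$ and $C$ may change from line to line. Put $\phi(t)=\min(t,t^3/N^2)$. This function is increasing, and $\phi(bt)\le b^3\phi(t)$ for $b\ge1$. In particular, $\phi(s+t)\le8\{\phi(s)+\phi(t)\}$.

The Hellinger distance between laws $Q_1$ and $Q_2$ is defined by $h^2=\int(\sqrt{dQ_1}-\sqrt{dQ_2})^2$. By the Cauchy–Schwarz inequality,

$$\left|\int\Phi\,d(Q_1-Q_2)\right|\le h\left\{2\int\Phi^2\,d(Q_1+Q_2)\right\}^{1/2}.\tag{7}$$

**LEMMA 1.** *Let $g:\mathcal Y\to\mathbb R^d$ be $\delta$-spread and let $H(\mathcal Y_0)\ge1-\delta/2$. There are constants $c$ and $C$, depending only on $\delta$, such that for $m\ge Cd$, with probability at least $1-e^{-cm}$,*

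$$\max\{|\theta^\top g(Z_j)|:j\le m,\ Z_j\in\mathcal Y_0\}\ge|\theta|\qquad\text{for all }\theta\in\mathbb R^d.$$

*Proof:* By continuity, it suffices to consider a countable dense set of unit vectors $\theta$. The sets $\mathcal Y_0\cap\{|\theta^\top g|\ge1\}$ have mass at least $\delta/2$. Half-spaces in $\mathbb R^d$ have Vapnik–Chervonenkis dimension $d+1$. By Sauer's lemma, our sets therefore have at most $\Pi=\{2em/(d+1)\}^{2(d+1)}$ traces on any $2m$ points.

The $\varepsilon$-net inequality (Blumer, Ehrenfeucht, Haussler & Warmuth 1989) states that, for $m\ge8/\varepsilon$, the probability that $m$ iid points miss some member of the class of mass greater than $\varepsilon$ is at most $2\Pi\,2^{-\varepsilon m/2}$. Take $\varepsilon=\delta/3$. □

**LEMMA 2.** *Let $N\ge4\alpha$, let $\tau\ge1$ be $H$-integrable, and put $A=\{(t,y):t\le\tau(y)\}$. The Hellinger distance $h(A)$ between the laws of $\xi\cap A$ under the two priors satisfies $h(A)^2\le C\int\phi(\tau)\,dH$, where $C$ depends only on $\alpha$.*

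*Proof:* We compare both configurations with a Poisson process $\xi'$ of intensity $\alpha\rho(t)\,dt\,dH(y)$.

Under $\mathcal P_N$, let $p=\Pr\{(T_1,Z_1)\in A\}$. The numbers of points of $\xi$ and $\xi'$ in $A$ are Binomial$(N,p)$ and Poisson$(Np)$. Given the number, the points have the same law in both cases. The Kullback–Leibler divergence of this binomial law from this Poisson law is at most $p^2/(1-p)$ (Kontoyiannis, Harremoës & Johnson 2005, Theorem 1). The squared Hellinger distance is at most the divergence and at most two, so it is at most $8p^2$. By (4), $p\le\int\min(1,2a\tau)\,dH$, and Jensen's inequality gives $p^2\le C\int\phi(\tau)\,dH$.

Under $\mathcal P_\infty$, both $\xi$ and $\xi'$ are Poisson. Their squared Hellinger distance on $A$ is $2(1-e^{-I/2})\le I$, where

$$I=\alpha\int\!\!\int_0^{\tau(y)}\{\sqrt{\rho(t)}-1\}^2\,dt\,dH(y).$$

For $t\ge1$, (4) gives $e^{-2at}\le\rho(t)\le1$, so the integrand is at most $\min(1,a^2t^2)$. For $t<1$, it gives $\rho(t)\le t^{-1/4}$ and $|\log\rho(t)|\le a(2+|\log t|)$, so the integrand is at most $a^2t^{-1/4}(2+|\log t|)^2$. The inner integral is therefore at most $Ca^2+\min(\tau,a^2\tau^3)\le C\phi(\tau)$. □

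*Proof of Theorem 1:* We prove a stronger statement, which will be needed for Theorem 3. For every measurable $\psi=\psi\{\mathbf X,G(g)\}$ with $|\psi|\le1$,

$$|\mathrm E_N\psi-\mathrm E_\infty\psi|\le CB_N\left\{(\mathrm E_N|\psi|+\mathrm E_\infty|\psi|)^{1/2}+e^{-cd}\right\},\tag{8}$$

with constants depending only on $\alpha$ and $\delta$. Since $g_1$ is constant, $G(g)$ determines $P(g)$, and (5) follows.

Note that $\ell$ is integrable, because $\eta\le1+|g|\sum_j\|b_j\|_1$. Also, $B_N\ge\min(1,d/N)$. Let $u_0=C_1d$, where the integer $C_1\ge4$ is chosen below in terms of $\alpha$ and $\delta$. If $N<\alpha u_0$, then $B_N\ge c$ and (8) is trivial. We may thus assume that $U=\lfloor N/\alpha\rfloor\ge u_0$, and use (3).

*Step 1: truncation by depth.* Choose $\eta_*\ge0$ with $H(\eta>\eta_*)\le\delta/2\le H(\eta\ge\eta_*)$, and set

$$K=(1+|g|)(1+n\eta)(1+n\eta_*),\qquad A_u=\{(t,y):t\le2u+\log K(y)\}.$$

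For a nonzero finite positive measure $G$ integrating $|g|$, define

$$F(G)=\int\psi\{\mathbf x,G(g)\}\prod_{i=1}^nf_{G/G(\mathcal Y)}(x_i)\,d\lambda^n(\mathbf x).$$

Set $F=0$ at all other signed measures. Split (3) as $G=G'+G''$, where $G'$ collects the points in $A_u$, and put

$$\Psi=\mathrm E\{F(G)\mid\xi\},\qquad\Psi_u=\mathrm E\{F(G')\mid\xi\}.$$

These expectations integrate only over the $E_k$. They are therefore the same functions of $\xi$ under both priors, and $\Psi_u$ depends only on $\xi\cap A_u$. We claim that, under either prior,

$$\mathrm E|\Psi-\Psi_u|\le Ce^{-cu},\qquad u_0\le u\le U.\tag{9}$$

*Step 2: proof of (9).* Let $J=\{j:T_j\le u,\ \eta(Z_j)\le\eta_*\}$, and let $\Omega_u$ be the event that $\max_{j\in J}|\theta^\top g(Z_j)|\ge|\theta|$ for all $\theta$. The number of depths below $u$ is binomial or Poisson. Its mean is at least $\alpha u/4$, by (4) and $au\le1$. Chernoff's inequality and Lemma 1 give $\Pr(\Omega_u^c)\le2e^{-cu}$ when $C_1$ is large enough.

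Put $W=e^uG''(K)$. As $\rho(t)\le1$ for $t\ge1$,

$$\mathrm EW\le\alpha e^u\int K(y)\int_{2u+\log K(y)}^\infty e^{-t}\,dt\,dH(y)=\alpha e^{-u}.\tag{10}$$

Condition on $\xi$ and on the $E_k$ of the points outside $A_u$, and suppose that $\Omega_u$ occurs. By comparison of support functions, the convex hull of the vectors $\pm g(Z_j)$, $j\in J$, contains the unit ball. There are consequently numbers $c_j$, fixed under the conditioning, such that

$$\sum_{j\in J}c_jg(Z_j)=G''(g),\qquad\sum_{j\in J}|c_j|\le G''(|g|).$$

Let $\tilde G=G'+\sum_{j\in J}c_j\delta_{Z_j}$. This measure is obtained from $G'$ by replacing $E_j$ with $E_j+e^{T_j}c_j$ for $j\in J$.

Shifting an exp(1) variable by $s$ changes its law by at most $|s|$ in total variation, and $\sum_{j\in J}e^{T_j}|c_j|\le W$. Hence the conditional means of $F(\tilde G)$ and $F(G')$ differ by at most $2W$. Also, all the shifted variables are positive with conditional probability at least $1-W$.

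Suppose that they are positive. We have $\tilde G(g)=G(g)$, and in particular $\tilde G(\mathcal Y)=G(\mathcal Y)$. Subtracting $\sum_jb_jg_j$ from the kernel gives

$$n\left\|\int f(\cdot\mid y)\,d(G-\tilde G)(y)\right\|_1\le nG''(\eta)+n\eta_*G''(|g|)\le G''(K).$$

Fix $j_0\in J$, so that $G(\mathcal Y)\ge e^{-u}E_{j_0}$. The $\mathcal L_1$ distance between two $n$-fold product densities is at most $n$ times the distance between their factors. Thus

$$|F(G)-F(\tilde G)|\le\min(2,W/E_{j_0})\le(2W/E_{j_0})^{1/2}.$$

Since $\mathrm E(E_{j_0}^{-1/2})=\sqrt\pi$, the conditional means of $F(G)$ and $F(G')$ differ by at most $\min\{2,4W+(2\pi W)^{1/2}\}\le CW^{1/2}$. It follows that

$$\mathrm E|\Psi-\Psi_u|\le2\Pr(\Omega_u^c)+C(\mathrm EW)^{1/2},$$

and (10) proves (9).

*Step 3: summation over depths.* Let $\ell_*=\log(1+n\eta_*)$. Because $\ell\ge\ell_*$ on a set of mass at least $\delta/2$, we have $\phi(\ell_*)\le2B_N^2/\delta$. For $u\ge u_0$, also $2u+\log K\le(2u/d)(\ell+\ell_*)$. Lemma 2 then yields

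$$h(A_u)\le C(u/d)^{3/2}B_N.$$

Now write

$$\Psi=\Psi_{u_0}+\sum_{u=u_0}^{U-1}(\Psi_{u+1}-\Psi_u)+(\Psi-\Psi_U).$$

By (9), under either prior, $\mathrm E\Psi_{u_0}^2\le\mathrm E|\psi|+Ce^{-cu_0}$ and $\mathrm E(\Psi_{u+1}-\Psi_u)^2\le Ce^{-cu}$. Apply (7) on $A_{u_0}$ to the first term and on $A_{u+1}$ to each summand, and apply (9) to the last term. This bounds $|\mathrm E_N\psi-\mathrm E_\infty\psi|$ by

$$CB_N\left\{(\mathrm E_N|\psi|+\mathrm E_\infty|\psi|)^{1/2}+\sum_{u\ge u_0}(u/d)^{3/2}e^{-cu/2}\right\}+Ce^{-cU}.$$

The sum is exponentially small in $d$. Finally, $U\ge\max\{d,N/(2\alpha)\}$ gives $e^{-cU}\le Ce^{-cd/2}/N\le Ce^{-cd/2}B_N$. This proves (8). □

The next lemma supplies the test used in both lower bounds.

**LEMMA 3.** *Given $\alpha$, $\delta$ and $C_0$, there are positive constants $\kappa$, $c$ and $r_0$ with the following property. Let $r\ge r_0$, and let $v:\mathcal Y\to\mathbb R^r$ be $\delta$-spread with $\int\log^3(1+|v|)\,dH\le C_0r^3$. Put*

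$$\Sigma=G(vv^\top),\qquad\varepsilon=e^{-\kappa r},\qquad L=\log\det(\Sigma+\varepsilon I).$$

*For each $N\ge1$ there is a 1-Lipschitz function $\chi:\mathbb R\to[0,1]$ such that*

$$\mathrm E_\infty\chi(L)-\mathrm E_N\chi(L)\ge c\min(1,r^{3/2}/N).\tag{11}$$

*It can be chosen so that the left-hand side tends to one whenever $N/r^{3/2}\to0$.*

*Proof:* Limits below are taken as $r\to\infty$ and are uniform in $v$.

*Step 1: behaviour under $\mathcal P_\infty$.* The number of atoms with $T_k\le(\kappa-1)r$ and $E_k\ge1$ is Poisson with mean $\alpha(\kappa-1)r/e$, and their locations are iid $H$. For $\kappa$ large enough, Lemma 1 shows that with probability tending to one,

$$\Sigma\ge e^{-(\kappa-1)r}I=e^r\varepsilon I.\tag{12}$$

The weights and locations $(w,y)$ of $G$ form a Poisson process with intensity $\alpha w^{-1}e^{-w}\,dw\,dH(y)$. Adding a point $(w,y)$ increases $L$ by

$$\log\{1+w\,v(y)^\top(\Sigma+\varepsilon I)^{-1}v(y)\}\le\log\{1+w|v(y)|^2/\varepsilon\}.$$

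The Poincaré inequality for Poisson processes (Last & Penrose 2018, Theorem 18.7) bounds the variance of a square-integrable functional by the expected integral of its squared increment against the intensity. Splitting the range at $\min(1,1/b)$ and at $1$ shows that $\int_0^\infty\log^2(1+wb)\,w^{-1}e^{-w}\,dw\le C\log^3(e+b)$. Hence

$$\operatorname{var}_\infty L\le C\int\log^3(e+e^{\kappa r}|v|^2)\,dH\le Cr^3.\tag{13}$$

Square integrability is justified by applying the inequality first to bounded truncations of $L$, and then using Fatou's lemma on the squared difference of two independent copies.

*Step 2: a coupling.* Suppose that $N\ge4\alpha$. Let $\zeta_j$ be iid exp(1), and let $\bar F$ be the survival function of the density $a\rho$. By Rényi's representation of exponential order statistics, the ordered depths under the two priors can be defined by

$$T_k^\infty=\frac1\alpha\sum_{j\le k}\zeta_j,\qquad-\log\bar F(T_k^N)=\sum_{j\le k}\frac{\zeta_j}{N-j+1}\quad(k\le N).$$

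Set $T_k^N=\infty$ for $k>N$, and use the same $(E_k,Z_k)$ in both sums. Subscripts on $\Sigma$ and $L$ will indicate the prior. From (4) and $N/(N-j+1)\ge1+(j-1)/N$, we get

$$T_k^N\ge T_k^\infty+D_k-2a,\qquad D_k=\frac1{\alpha N}\sum_{j\le k}(j-1)\zeta_j.\tag{14}$$

In particular, $\Sigma_N+\varepsilon I\le e^{2a}(\Sigma_\infty+\varepsilon I)$.

Let $m=\lceil r/2\rceil$ and $x=\min\{r,r^2/(10\alpha N)\}$. Let $\Omega$ be the event that $D_m\ge x$ and that $\Sigma_\infty$ satisfies (12). The sum $\sum_{j\le m}(j-1)\zeta_j$ has mean asymptotic to $r^2/8$ and variance at most $r^3$. Thus $\Pr(\Omega)\to1$ uniformly in $N$.

The vectors $\theta$ orthogonal to $v(Z_1),\ldots,v(Z_{m-1})$ form a subspace of dimension at least $r/2$. On $\Omega$, (14) gives $\theta^\top\Sigma_N\theta\le e^{2a-x}\theta^\top\Sigma_\infty\theta$ on this subspace. By (12), its nonzero vectors satisfy

$$\frac{\theta^\top(\Sigma_N+\varepsilon I)\theta}{\theta^\top(\Sigma_\infty+\varepsilon I)\theta}\le e^{2a}\{e^{-x}+(1-e^{-x})e^{-r}\}\le e^{2a-x/2}.$$

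The last inequality holds because $(1+e^{-x/2})e^{-r}\le e^{-r/2}\le e^{-x/2}$ for $r\ge2$.

All eigenvalues of $(\Sigma_\infty+\varepsilon I)^{-1}(\Sigma_N+\varepsilon I)$ are at most $e^{2a}$. On $\Omega$, the Courant–Fischer theorem shows that at least $r/2$ of them are at most $e^{2a-x/2}$. Consequently,

$$L_N\le L_\infty+2ar-\Theta\,1_\Omega,\qquad\Theta=rx/4.\tag{15}$$

*Step 3: choice of $\chi$.* Let $\mu=\mathrm E_\infty L$. By (13), we may choose $\sigma=Cr^{3/2}\ge1$ so that $\Pr(|L_\infty-\mu|\le\sigma)\ge3/4$. Let $\chi$ rise linearly from zero at $\mu-2\sigma$ to one at $\mu+2\sigma$, and be constant on either side. For large $r$, the event $\Omega\cap\{|L_\infty-\mu|\le\sigma\}$ has probability at least $1/2$. Then (15) gives

$$\mathrm E\chi(L_\infty)-\mathrm E\chi(L_N)\ge\frac{\min(\Theta,\sigma)}{8\sigma}-\frac{ar}{2\sigma}.$$

The first term is at least $c\min(1,r^{3/2}/N)$, while the second is at most $C/(N\sqrt r)$. This proves (11) for large $r$.

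If $N/r^{3/2}\to0$, then $\Theta/r^{3/2}\to\infty$, whereas $2ar\le r/2$. Consider the function rising linearly from zero at $\mu-\Theta/2$ to one at $\mu-\Theta/2+1$. By (13) and (15), its difference of expectations tends to one. We take for $\chi$ whichever of the two functions gives the larger difference.

It remains to treat $N<4\alpha$. Use the same $Z_k$ for both measures, and let $V$ be the largest ratio of the $k$th weight of the finite sum to that of the infinite sum, over $k\le N$. This variable is finite, and its law does not depend on $r$ or $v$. The matrix $\Sigma_N$ has rank at most $N$, and $\Sigma_N\le V\Sigma_\infty$. On the event (12), the eigenvalue argument gives

$$L_N\le L_\infty+N\log(1+V)-r(r-N).$$

Thus $L_N\le L_\infty-r^2/2$ with probability tending to one. The second choice of $\chi$, with $\Theta=r^2/2$, proves both assertions. □

**LEMMA 4.** *Assume (6). There are constants $R,\Lambda\ge1$ and $\delta,C>0$, depending only on $H$, with the following property. Let $s:\mathbb R\to\mathbb R$ be continuously differentiable, with $|s(t)|\le|t|$ everywhere and $s'\ge1/2$ on $[-R,R]$. For every $k\ge1$, the vector*

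$$g^{k,s}(y)=\Lambda^k\big(s(y_1)^{j_1}\cdots s(y_q)^{j_q}\big)_{0\le j_1,\ldots,j_q<k}\in\mathbb R^{k^q}$$

*is $\delta$-spread, and $\log(1+|g^{k,s}(y)|)\le Ck\log(2+|y|)$.*

*Proof:* Write vol for Lebesgue measure. Choose $R\ge1$, $c_0>0$ and a set $S\subset Q=[-R,R]^q$ of positive volume on which $H\ge c_0\operatorname{vol}$. Let $p$ be a real polynomial of degree less than $k$ in each variable, whose coefficient vector has norm one.

By Bernstein's inequality, a univariate polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^k$ on the complex unit circle. Applying this in each variable and using Parseval's identity gives $\sup_Q|p|\ge(1+\sqrt2)^{-qk}$.

The inequality of Brudnyi & Ganzburg (1973) states that, for a polynomial of total degree at most $qk$ and a set $S'\subset Q$ of positive volume,

$$\sup_Q|p|\le\{4q\operatorname{vol}(Q)/\operatorname{vol}(S')\}^{qk}\sup_{S'}|p|.$$

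Applied coordinatewise, $s$ maps $Q$ injectively into $Q$ with Jacobian at least $2^{-q}$. Suppose that $|p\circ s|<\Lambda^{-k}$ on more than half of $S$. The image of that part has volume at least $2^{-q-1}\operatorname{vol}(S)$, so $(1+\sqrt2)^{-qk}\le C^k\Lambda^{-k}$. This is impossible for $\Lambda$ large enough. We may therefore take $\delta=c_0\operatorname{vol}(S)/2$.

The last assertion follows from $|g^{k,s}(y)|\le\Lambda^kk^{q/2}(1+|y|)^{qk}$. □

*Proof of Theorem 2:* Take $s(t)=t$. Apply Theorem 1 with $n=0$ and $g=g^{k+1,s}$, whose dimension is at most $Cd$. Lemma 4 gives $\ell(y)\le Cd\log(2+|y|)$, so $B_N\le Cd^{3/2}/N$ by (6). Since $P(g)$ determines $\mathbf M_k$, the upper bound follows.

For large $k$, apply Lemma 3 to $v=g^{j,s}$ with $j=\lfloor k/(2q)\rfloor$. Its dimension $r=j^q$ is of order $d$, and $L$ is a function of $(\mathbf M_k,\gamma)$. By (2), this proves the lower bound and the limit statement.

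For the remaining bounded range of $k$, it suffices to show that $\Delta_N(\mathbf M_2)\ge c/N$. The variable $V=\log(1+|Z_1|^2)$ is integrable and nondegenerate. We have

$$\mathrm E_Ne^{-G(|y|^2)}=(\mathrm Ee^{-\alpha V/N})^N,\qquad\mathrm E_\infty e^{-G(|y|^2)}=e^{-\alpha\mathrm EV}.$$

Because $e^t\ge1+t+t_+^2/2$, the ratio of these two quantities is at least $1+\alpha^2\mathrm E\{(\mathrm EV-V)_+^2\}/(2N)$. Another use of (2) completes the proof. □

*Proof of Theorem 3:* Two observations use the same term of the sum with probability $(1+\alpha/N)/(1+\alpha)$. For a measurable set $A$, the probabilities of $\{X_1\in A,\ X_2\in A\}$ under the two priors therefore differ by

$$\frac{\alpha}{N(1+\alpha)}\operatorname{var}\left\{\int_Af(x\mid Z_1)\,d\lambda(x)\right\}.$$

Distinct values of $y$ give distinct distributions and $H$ is nondegenerate, so the variance is positive for some $A$. Hence $\Delta_N(\mathbf X)\ge c/N$. Theorem 1 with $g=1$ and $b_1=0$ gives $\Delta_N(\mathbf X)\le C(\log n)^{3/2}/N$. These bounds settle any bounded range of $n$, and we may assume that $n$ is large.

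*Step 1: choice of functionals.* Put $k=\lfloor c_1d_n^{1/q}\rfloor$ and $r=k^q$, where $c_1\in(0,1)$ is fixed in Step 3. Define

$$s(t)=\frac{\sin\omega t}{\omega}\quad\text{(location kernels)},\qquad s(t)=\frac{1-e^{-\omega t}}{\omega}\quad\text{(Poisson kernel)}.$$

In the Poisson case this formula is used for $t\ge0$, and $s(t)=t$ for $t<0$.

For class (B) with $q=1$, take $\omega=1/(2R)$. In all other cases take $\omega=\omega_1/k$, for a constant $0<\omega_1\le1/(2R)$. For location kernels, choose $\omega_1$ so that $|\hat f_0|\ge1/2$ on $[-2\omega_1,2\omega_1]^q$. Lemma 4 applies to each of these functions $s$.

Let $v=g^{k,s}$. It satisfies the hypotheses of Lemma 3 with constants independent of $n$ and $c_1$. Let $\kappa$, $\varepsilon$, $\Sigma$, $L$ and $\chi$ be as in that lemma.

*Step 2: the upper bound.* We find $k'\ge2k$ such that Theorem 1 applies to $g=g^{k',s}$ with

$$\ell(y)\le Cd_n\log(2+|y|),\qquad\text{and hence}\qquad B_N\le Cd_n^{3/2}/N.\tag{16}$$

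For class (B), take $k'=2k$ and all $b_j=0$. Then $\eta=1$, and (16) follows from Lemma 4.

For class (A), the function $z\mapsto f(x\mid z)$ is entire, and $\|f(\cdot\mid z)\|_1\le\exp\{C(1+|z|^\beta)\}$ for some $\beta\ge2$. In the Poisson case the norm is at most $e^{2|z|}$. We approximate the kernel by a polynomial in $s(y)$, in the spirit of the moment matching arguments of Ghosal & van der Vaart (2001) and Wu & Yang (2020).

Put $\varrho=(\log n)^{1/\beta}$. For large $n$, we have $\varrho\ge4$ and $\omega\varrho\le1/2$. The local inverse $s^{-1}(z)$ is $\omega^{-1}\arcsin(\omega z)$ or $-\omega^{-1}\log(1-\omega z)$. It is analytic on a neighbourhood of the disc $|z|\le\varrho$, and bounded by $2\varrho$ on that disc. Cauchy's formula and Fubini's theorem give

$$f\{x\mid s^{-1}(z)\}=\sum_{j\ge0}a_j(x)z^j,\qquad\|a_j\|_1\le n^{C_2}\varrho^{-j}.$$

Take $k'=\lceil C_3d_n\rceil$ with $C_3\ge2$. Choose the $b_j$ so that the approximating function in Theorem 1 is $\sum_{j<k'}a_j(x)s(y)^j$.

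If $y\in\mathcal Y$ and $|y|\le\sqrt\varrho$, then $s^{-1}\{s(y)\}=y$ and $|s(y)|\le\sqrt\varrho$. For $C_3$ large enough,

$$\eta(y)\le2n^{C_2}\varrho^{-k'/2}\le2n^{C_2-C_3/(2\beta)}\le1/n.$$

If $|y|>\sqrt\varrho$, then $\eta(y)\le1+2n^{C_2}|y|^{k'}$ and $\log n\le2\beta d_n\log|y|$. In both cases, $\log\{1+n\eta(y)\}\le Cd_n\log(2+|y|)$. This proves (16), and with it the upper bound. The argument is unchanged for $s(t)=t$, which gives the assertion in Section 4.2.

*Step 3: estimation of the moment matrix.* For a location kernel, each entry of $v(y)v(y)^\top$ is a linear combination of functions $e^{it^\top y}$ with $t\in[-2k\omega,2k\omega]^q$. For the Poisson kernel, it is a combination of functions $e^{-ty}$ with $0\le t\le2k\omega\le1$. In either case, the absolute values of the coefficients sum to at most $(2\Lambda/\omega)^{2qk}$.

Given $P$, the statistics

$$e^{it^\top X_j}/\hat f_0(t)\qquad\text{and}\qquad(1-t)^{X_j}$$

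are unbiased for $\int e^{it^\top y}\,dP$ and $\int e^{-ty}\,dP$, respectively. Form the corresponding linear combinations, take real parts and average over the sample. This gives a symmetric matrix $\hat S=\hat S(\mathbf X)$ with conditional mean $P(vv^\top)$.

Each entry of $\hat S$ is an average of conditionally iid variables bounded by a common number $b$. When $\omega=\omega_1/k$, we can take $\log b\le Ck\log k$. For class (B) with $q=1$, the assumption on $\hat f_0$ gives $\log b\le Ck$. In every case, $r+\log b\le Cc_1\log n$ for large $n$, with $C$ independent of $c_1$. For $q\ge2$ this uses $k\log k\le k^q$.

Bounding the operator norm by the Frobenius norm, we can now fix $c_1$ so small that, under either prior,

$$\mathrm E\|\hat S-P(vv^\top)\|\le rb/\sqrt n\le e^{-r}\varepsilon.\tag{17}$$

*Step 4: the lower bound.* Put $\hat L=\log\det(\gamma\hat S+\varepsilon I)$ if this matrix is positive definite, and $\hat L=0$ otherwise. By (17), the independence of $\gamma$ and Markov's inequality, $\|\gamma\hat S-\Sigma\|\le e^{-r/2}\varepsilon$ with probability at least $1-\alpha e^{-r/2}$. On that event,

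$$(1-e^{-r/2})(\Sigma+\varepsilon I)\le\gamma\hat S+\varepsilon I\le(1+e^{-r/2})(\Sigma+\varepsilon I),$$

so that $|\hat L-L|\le2re^{-r/2}$. Under either prior, $\psi=\chi(\hat L)-\chi(L)$ therefore satisfies

$$|\psi|\le1,\qquad\mathrm E|\psi|\le(\alpha+2r)e^{-r/2}.\tag{18}$$

Since $k'\ge2k$, the vector $G(g)$ determines both $\gamma$ and $\Sigma$. Thus $\psi$ is a function of $\{\mathbf X,G(g)\}$, and (8) applies to it. As $r\asymp d_n$, we deduce from (8), (16) and (18) that

$$|\mathrm E_N\psi-\mathrm E_\infty\psi|=o(1)\min(1,r^{3/2}/N)\qquad\text{as }n\to\infty,$$

uniformly in $N$. Finally, $\hat L$ is a function of $(\mathbf X,\gamma)$, so (2) gives

$$\Delta_N(\mathbf X)\ge\mathrm E_\infty\chi(L)-\mathrm E_N\chi(L)-|\mathrm E_N\psi-\mathrm E_\infty\psi|.$$

By Lemma 3, the right-hand side is at least $c\min(1,d_n^{3/2}/N)$ for large $n$, and it tends to one when $N/d_n^{3/2}\to0$. □

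## REFERENCES

D. A. Berry & R. Christensen (1979). Empirical Bayes estimation of a binomial parameter via mixtures of Dirichlet processes. *The Annals of Statistics*, 7, 558–568.

A. Blumer, A. Ehrenfeucht, D. Haussler & M. K. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the Association for Computing Machinery*, 36, 929–965.

L. Bondesson (1982). On simulation from infinitely divisible distributions. *Advances in Applied Probability*, 14, 855–869.

Yu. A. Brudnyi & M. I. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR–Izvestiya*, 7, 345–356.

M. Catalano & H. Lavenant (2024). Hierarchical integral probability metrics: a distance on random probability measures with low sample complexity. arXiv:2402.00423.

P. D. Feigin & R. L. Tweedie (1989). Linear functionals and Markov chains associated with Dirichlet processes. *Mathematical Proceedings of the Cambridge Philosophical Society*, 105, 579–585.

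T. S. Ferguson (1973). A Bayesian analysis of some nonparametric problems. *The Annals of Statistics*, 1, 209–230.

S. Ghosal & A. W. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics*, 29, 1233–1263.

H. Ishwaran & M. Zarepour (2002). Exact and approximate sum representations for the Dirichlet process. *The Canadian Journal of Statistics*, 30, 269–283.

J. F. C. Kingman (1975). Random discrete distributions. *Journal of the Royal Statistical Society Series B*, 37, 1–22.

V. Koltchinskii & S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015, 12991–13008.

I. Kontoyiannis, P. Harremoës & O. Johnson (2005). Entropy and the law of small numbers. *IEEE Transactions on Information Theory*, 51, 466–472.

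G. Last & M. Penrose (2018). *Lectures on the Poisson Process*. Cambridge University Press.

A. Lijoi, I. Prünster & T. Rigon (2020). The Pitman–Yor multinomial process for mixture modelling. *Biometrika*, 107, 891–906.

B. G. Lindsay (1989). Moment matrices: applications in mixtures. *The Annals of Statistics*, 17, 722–740.

P. Muliere & P. Secchi (1995). A note on a proper Bayesian bootstrap. Technical Report 18, Università degli Studi di Pavia.

T. D. Nguyen, J. Huggins, L. Masoero, L. Mackey & T. Broderick (2024). Independent finite approximations for Bayesian nonparametric inference. *Bayesian Analysis*, 19, 1187–1224. See also arXiv:2009.10780, Appendix G.

Y. Wu & P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48, 1981–2007.
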